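# Prediction on a Graph with a Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

The halving algorithm predicts the label of a vertex by a majority vote among the labelings of cut size $k$ that fit the data. Its known mistake bounds grow with the number of vertices, while the bound for the graph perceptron does not. We show that the algorithm itself has no such dependence. On every unweighted graph, its number of mistakes is within a factor $O(k\log k)$ of the best mistake bound of any online algorithm. This factor is optimal: there are graphs on which halving makes $\Omega(k\log k)$ mistakes and the perceptron makes at most 65. Over graphs of resistance diameter at most $R$, with $R\ge k$, the worst case of halving is $\Theta(k^2\log R)$. The upper bounds hold for every vote whose weights depend on a labeling only through its cut size. For the vote among minimum cuts, the worst-case factor is $\Theta(k)$.

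## 1 Introduction

A learner is given a graph on $n$ vertices, each carrying a hidden label in $\{-1,1\}$. On each trial nature names a vertex, the learner guesses its label, and nature reveals it. The learner wants to make few mistakes when the *cut size* $k$, the number of edges whose ends have different labels, is small.

One of the oldest strategies for such games is the *halving* algorithm [2, 3], which follows the majority of the labelings of cut size $k$ that agree with the labels seen so far. Each mistake removes at least half of the voters, which gives a bound of order $k\log(n/k)$. The perceptron, in contrast, has a bound that depends only on $k$ and the diameter [1]. We ask whether halving really pays for the size of the graph. With the cut size and the diameter fixed, can nature force more and more mistakes by enlarging the graph?

There are two reasons to expect so. First, the number of voters is unbounded: a star has $2\binom{n-1}{k}$ labelings of cut size $k$. Second, for general concept classes halving can be arbitrarily worse than the best algorithm. Take disjoint stars with $1,2,4,\dots$ leaves, and let the concepts be their edges, viewed as two-element sets. Two mistakes suffice to learn this class, yet halving can be made to err on one center after another, largest star first. Nevertheless, we prove that for cuts the answer is no.

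### 1.1 Related work

Let $\mathbf G$ be the graph Laplacian and $R_{\mathbf G}$ the largest effective resistance between two vertices. Herbster and Pontil [1, Theorem 4.2] proved that, on noise-free data of cut size at most $k$, the perceptron with kernel $\mathbf G^++b\mathbf 1\mathbf 1^\top$, $b>0$, makes at most

$$(4k+1/b)(R_{\mathbf G}+b) \tag{1}$$

mistakes. In [1, Section 5.2] they compared this with the counting bound for halving, whose drawback is its dependence on $n$. They noted that the comparison is rough, and suggested using the minimum cut $\lambda$ to count more carefully. By [4] this gives $O((k/\lambda)\log n)$, which still grows with $n$.

Later work designed other algorithms, based on path embeddings and routing [5, 6], $p$-seminorms [7] and spanning trees [8, 9]. Closest to our subject is the work of Herbster, Pasteris and Ghosh [10] on the Ising model at zero temperature, which is the vote among the consistent labelings of least cut size. They obtain optimal bounds on trees and per-cluster bounds on general graphs. Easo, Severo and Tassion [11] bound the number of *minimal* cutsets of a given size around a vertex under a resistance hypothesis. Such local counts do not by themselves control halving, whose voters may consist of many scattered pieces. We know of no earlier bound for halving on general graphs that is independent of $n$.

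Our proof borrows two familiar devices. One is to replace equivalence queries by membership queries on a small certificate, as in [12]. The other is to encode a labeling by the positions of a learner's mistakes, as in [13].

### 1.2 Overview

Section 2 defines the votes we study and bounds the optimal number of mistakes $d$ in terms of the diameter. Section 3 splits the voters into cells, whose number does not depend on $n$, and gives an exact formula for the number of surviving voters in each cell. Section 4 deduces our main result, the mistake bound

$$O\big(kd+k\min\{k,d\}\log 2k\big). \tag{2}$$

Section 5 constructs graphs that attain (2), both for constant $d$ and for large $d$, and states what remains open.

## 2 Preliminaries

In this section we define cut-size votes and the benchmark against which we measure them.

### 2.1 Votes over the labelings of a graph

Throughout, $\mathbf G$ is a connected graph on $V=\{1,\dots,n\}$, $n\ge2$, with edges of unit weight. Parallel edges are allowed. We write $r_{\mathbf G}(p,q)$ for the effective resistance. It is a metric, and it equals the least energy $\sum_e f(e)^2$ of a unit flow $f$ from $p$ to $q$ [14]. Hence $R_{\mathbf G}\le D_{\mathbf G}$, where $D_{\mathbf G}$ is the geodesic diameter. The cut size of a labeling $\mathbf u\in\{-1,1\}^n$ is denoted by $\Phi(\mathbf u)$.

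Fix an integer $k\ge1$ and a set $I\subseteq\{0,\dots,k\}$ such that the class

$$\mathcal K^I:=\{\mathbf u\in\{-1,1\}^n:\Phi(\mathbf u)\in I\}$$

is not empty. The choice $I=\{k\}$ gives the class $\mathcal K^k$ of [1], and $I=\{0,\dots,k\}$ gives $\mathcal K^{\le k}$.

An *example sequence* is a list $(i_1,y_1),\dots,(i_\ell,y_\ell)$ of distinct vertices with labels. It is *noise-free* if some member of $\mathcal K^I$ agrees with it. Excluding repetitions costs nothing, since consistent voters are unanimous on a vertex already seen. Put $S_t:=\{i_1,\dots,i_t\}$, and let $N_t(j)$ be the number of labelings of cut size $j$ that agree with the first $t$ examples.

A *cut-size vote* over $\mathcal K^I$ acts as follows on trial $t$. It chooses weights $\mu_t(j)\ge0$, $j\in I$, in any manner such that $\sum_j\mu_t(j)N_{t-1}(j)>0$. It gives each consistent $\mathbf u\in\mathcal K^I$ the weight $\mu_t(\Phi(\mathbf u))$ and follows the weighted majority, breaking ties arbitrarily. Halving is the case $\mu_t\equiv1$. The *minimum-cut vote* is the vote over $\mathcal K^{\le k}$ that puts all weight on the least $j$ with $N_{t-1}(j)>0$.

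For $0<\varepsilon\le\frac12$, call trial $t$ an *$\varepsilon$-drop* if, for some $j\in I$,

$$N_{t-1}(j)>0\quad\text{and}\quad N_t(j)\le(1-\varepsilon)N_{t-1}(j).$$

Let $T(\varepsilon)$ be the largest number of $\varepsilon$-drops in any example sequence, noise-free or not. Clearly $T(\varepsilon)\le n$. If a cut-size vote errs on trial $t$, then $\sum_j\mu_t(j)N_t(j)\le\frac12\sum_j\mu_t(j)N_{t-1}(j)$, so the trial is a $\frac12$-drop. Thus every cut-size vote makes at most $T(\frac12)$ mistakes.

### 2.2 The optimal mistake bound

Let $\mathrm{opt}(\mathcal K^I)$ be the least $d$ such that some deterministic algorithm makes at most $d$ mistakes on every noise-free sequence. It is at least 1, because $\mathcal K^I$ is closed under negation. By [3], it equals the largest depth of a *shattered tree*. This is a complete binary tree whose internal nodes query vertices and each of whose branches is followed by some member of the class.

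The next lemma uses the idea of the infinite attribute model [15]. A bound of order $k\log D_{\mathbf G}$ also follows by running the algorithm of [8] on a breadth-first spanning tree.

**Lemma 2.1.** *If $\kappa:=\lceil\min\{D_{\mathbf G},4k^2R_{\mathbf G}\}\rceil$, then $\mathrm{opt}(\mathcal K^I)\le2k\log_2(22\kappa)$.*

*Proof.* Fix a vertex $o$ and orient the edges. For $e=(p,q)$ put $\nabla\mathbf u(e):=u_p-u_q\in\{0,\pm2\}$. Any unit flow $f$ from $p$ to $o$ satisfies $u_p=u_o+\sum_ef(e)\nabla\mathbf u(e)$.

For each $p$ there is a set $E_p$ of at most $\kappa$ edges such that $u_o$ and the values of $\nabla\mathbf u$ on $E_p$ determine $u_p$, for all $\mathbf u\in\mathcal K^I$. One choice is a shortest path from $p$ to $o$. Another is $\{e:|f(e)|\ge\frac1{2k}\}$, where $f$ is the unit flow of least energy. This set has at most $4k^2R_{\mathbf G}$ edges, and the remaining edges contribute less than 1 in absolute value to the sum. We take the smaller of the two sets.

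Now follow $\mathbf u$ down a shattered tree of depth $d=\mathrm{opt}(\mathcal K^I)$. At each queried vertex $p$, append to a list the edges of $E_p$ not yet listed. The list has at most $d\kappa$ entries, and $\nabla\mathbf u$ is nonzero on at most $k$ of them. Their positions and signs, together with $u_o$, determine the branch. We may assume $x:=d/k\ge1$, and then

$$2^d\le2\sum_{i\le k}\binom{d\kappa}{i}2^i\le2(2\mathrm ex\kappa)^k .$$

So $2^x\le4\mathrm ex\kappa$. Since $x\le2^{1+x/2}$, we get $2^{x/2}\le8\mathrm e\kappa\le22\kappa$. $\square$

## 3 Structure of the set of voters

We shall write each voter as the coordinatewise product of a *core*, drawn from a short list, and a free part. The number of free parts may grow with $n$, but it will be nearly the same for all surviving cores of a given cut size.

For $S\subseteq V$, let $Z_j(S)$ be the number of labelings of cut size $j$ that equal $1$ on $S$. In particular $Z_j(S)=0$ for $j<0$. We say that $S$ *covers* a labeling $\mathbf c$ if it contains both ends of every edge cut by $\mathbf c$.

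**Lemma 3.1.** *If $S$ covers $\mathbf c$, then exactly $Z_{j-\Phi(\mathbf c)}(S)$ labelings of cut size $j$ agree with $\mathbf c$ on $S$.*

*Proof.* The labelings that agree with $\mathbf c$ on $S$ are the coordinatewise products $\mathbf u=\mathbf c\mathbf z$ with $\mathbf z=1$ on $S$. An edge is cut by $\mathbf u$ when it is cut by exactly one of $\mathbf c$ and $\mathbf z$. No edge is cut by both, since $S$ covers $\mathbf c$. Hence $\Phi(\mathbf u)=\Phi(\mathbf c)+\Phi(\mathbf z)$. $\square$

In the rest of this section and in Theorem 4.1 we use the notation

$$d:=\mathrm{opt}(\mathcal K^I),\qquad s:=d+k+1,\qquad m:=\min\{d,2k+1\}. \tag{3}$$

The following theorem provides a single list of cores that serves for all trials.

**Theorem 3.1.** *For every example sequence and every $W\subseteq V$ there is a set $\mathcal P$ of pairs $(U,\mathbf c)$ with the following properties.*

1. *Each pair satisfies $W\subseteq U\subseteq V$, $\ |U\setminus W|\le2s-1$ and $\Phi(\mathbf c)\le k$.*
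2. *$|\mathcal P|\le(|W|+1)^m(3\mathrm es/d)^d$.*
3. *Let $\mathcal P_t$ consist of the pairs whose labeling $\mathbf c$ agrees with the first $t$ examples. Then, for all $0\le t\le\ell$ and $j\in I$,*

$$N_t(j)=\sum_{(U,\mathbf c)\in\mathcal P_t}Z_{j-\Phi(\mathbf c)}(S_t\cup U). \tag{4}$$

*Proof.* Let $\mathcal A$ be a deterministic algorithm with mistake bound $d$ on $\mathcal K^I$, and fix orderings of the vertices and edges. Run the procedure of Figure 1 on each $\mathbf u\in\mathcal K^I$, and let $\mathcal P$ be the set of outputs.

> **Input:** $\mathbf u\in\mathcal K^I$.
> **Initialization:** $U=W$; read $\mathbf u$ on $W$; start $\mathcal A$ with no examples.
> **Repeat:**
> - **Guess:** let $\mathbf c$ equal $\mathbf u$ on $U$. For $p\notin U$, let $c_p$ be what $\mathcal A$ would predict if $p$ came next.
> - **Select:**
>   - (a) if some edge cut by $\mathbf c$ has an end outside $U$, let $P$ consist of the ends of the first such edge;
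>   - (b) otherwise, if $\mathbf c$ contradicts the example sequence and the earliest contradicted example has its vertex $i_t$ outside $U$, let $P=\{i_t\}$;
>   - (c) otherwise, output $(U,\mathbf c)$ and stop.
> - **Update:** read $\mathbf u$ on $P$. If $u_p\ne c_p$ for some $p\in P$, present $(p,u_p)$ to $\mathcal A$ for the first such $p$. Add $P$ to $U$.

Figure 1: Extracting the core of a labeling.

Call an iteration of type (a) or (b) a *step*, and call a step a *surprise* if $\mathbf u$ and $\mathbf c$ differ on $P$. Each surprise is a mistake of $\mathcal A$ on data labeled by $\mathbf u$, so there are at most $d$ surprises. Any other step leaves $\mathbf c$ unchanged. If such a step has type (a), its edge is cut by $\mathbf u$ and is never selected again, so this happens at most $k$ times. If it has type (b), the procedure stops at the next iteration.

Hence there are at most $s$ steps, and they add at most $2d+2k+1=2s-1$ vertices to $U$. At the end $U$ covers $\mathbf c$, and $\mathbf c=\mathbf u$ on $U$, so $\Phi(\mathbf c)\le\Phi(\mathbf u)\le k$. This proves property 1.

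A run is determined by the restriction of $\mathbf u$ to $W$, the positions of the surprises, and, for each surprise, the nonempty subset of $P$ on which the guess was wrong. For a given restriction, the number of runs is therefore at most

$$\sum_{i\le d}\binom si3^i\le(3\mathrm es/d)^d.$$

We bound the number of restrictions in two ways. If $W$ is presented in a fixed order to a fresh copy of $\mathcal A$, the positions of its mistakes determine the restriction. This gives the bound $(|W|+1)^d$. Alternatively, following [5], walk around a spanning tree, using each of its edges twice, and list $W$ in order of first visit. The label changes at most $2k$ times along this list, which gives the bound $(|W|+1)^{2k+1}$. This proves property 2.

The procedure reads $\mathbf u$ only on the final set $U$. So the inputs with output $(U,\mathbf c)$ are exactly the members of $\mathcal K^I$ that agree with $\mathbf c$ on $U$, and these *cells* partition $\mathcal K^I$. Suppose $(U,\mathbf c)\notin\mathcal P_t$. The earliest example contradicted by $\mathbf c$ is among the first $t$ and has its vertex in $U$, so every member of the cell contradicts it too. Suppose instead $(U,\mathbf c)\in\mathcal P_t$. Then a member of the cell agrees with the first $t$ examples exactly when it agrees with $\mathbf c$ on $S_t\cup U$. Lemma 3.1 now gives (4). $\square$

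The terms of (4) depend on $U$, and we next choose $W$ to make this dependence weak. Let $J$ be the set of values at most $k$ that $\Phi$ takes. Call $S\subseteq V$ *$\delta$-stable* if

$$Z_{j-a}(S\cup\{p\})\ge(1-\delta)Z_{j-a}(S)\qquad\text{for all }p\in V,\ j\in I,\ a\in J. \tag{5}$$

This says that no vertex is negative in more than a fraction $\delta$ of the labelings counted. By the union bound, a $\delta$-stable set satisfies, for the same $j$ and $a$,

$$Z_{j-a}(S\cup Y)\ge(1-\delta|Y|)\,Z_{j-a}(S)\qquad\text{for all }Y\subseteq V. \tag{6}$$

**Lemma 3.2.** *Let $0<\delta\le\frac12$ and $X_1,\dots,X_M\subseteq V$. There is a set $W$ with $|W|\le(k+1)(k+M\,T(\delta))$ such that every $X_i\cup W$ is $\delta$-stable.*

*Proof.* For each $a\in J$ pick a labeling $\mathbf c^a$ of cut size $a$. Let $W_0$ consist of the ends of all edges cut by these labelings, so that $|W_0|\le k(k+1)$.

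Start with $W=W_0$. While some $X_i\cup W$ violates (5) for some $p$, $j$ and $a$, add $p$ to $W$ and charge it to the pair $(i,a)$. Such a vertex lies outside $X_i\cup W$, so the process ends.

Fix $(i,a)$. Form an example sequence by listing $X_i\cup W_0$ and then the other vertices of the final $W$ in order of insertion, all labeled by $\mathbf c^a$. Just before a vertex charged to $(i,a)$ arrives, the vertices already listed form exactly the set $X_i\cup W$ for which the violation was found. This set covers $\mathbf c^a$. By Lemma 3.1, the violation says that this trial is a $\delta$-drop. So each of the at most $M(k+1)$ pairs is charged at most $T(\delta)$ times. $\square$

## 4 Prediction on the graph

Theorem 3.1 will bound the number of drops in terms of $|W|$, while Lemma 3.2 bounds $|W|$ in terms of the number of drops. The first dependence is only logarithmic, so the two combine into an absolute bound.

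**Theorem 4.1.** *Let $\mathbf G$ be a connected graph and let $d,s,m$ be as in (3). On a noise-free sequence, every cut-size vote over $\mathcal K^I$, and in particular the halving algorithm, makes at most*

$$8(k+1)\Big(d\ln\frac{3\mathrm es}{d}+8m\ln2s\Big) \tag{7}$$

*mistakes. This quantity is $O(kd+k\min\{k,d\}\log2k)$, and hence $O(k\log2k)\cdot\mathrm{opt}(\mathcal K^I)$.*

*Proof.* We first bound $T(\varepsilon)$ in terms of $T$ at a smaller argument. Fix $0<\varepsilon\le\frac12$ and an example sequence with $T(\varepsilon)$ $\varepsilon$-drops, and set $\delta:=\varepsilon/(4s)$. Lemma 3.2 gives a set $W$ such that $S_{t-1}\cup W$ is $\delta$-stable for every $\varepsilon$-drop $t$, and

$$|W|+1\le(k+1)^2\,(T(\varepsilon)+1)\,(T(\delta)+1). \tag{8}$$

Take $\mathcal P$ from Theorem 3.1, and let $\nu_t(a)$ be the number of pairs in $\mathcal P_t$ with $\Phi(\mathbf c)=a$. It is nonincreasing in $t$.

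Let $t$ be an $\varepsilon$-drop, witnessed by $j\in I$, and put $\zeta_a:=Z_{j-a}(S_{t-1}\cup W)$ for $a\in J$. Since $W\subseteq U$ for every pair, (4) gives

$$0<N_{t-1}(j)\le\sum_a\zeta_a\nu_{t-1}(a).$$

Each set $S_t\cup U$ is obtained from $S_{t-1}\cup W$ by adding at most $2s$ vertices. So (4) and (6) give

$$N_t(j)\ge(1-\varepsilon/2)\sum_a\zeta_a\nu_t(a).$$

We also have $N_t(j)\le(1-\varepsilon)N_{t-1}(j)\le(1-\varepsilon/2)^2N_{t-1}(j)$. Therefore

$$\sum_a\zeta_a\nu_t(a)\le(1-\varepsilon/2)\sum_a\zeta_a\nu_{t-1}(a),$$

and the right side is positive. Hence some $a$ satisfies $\nu_{t-1}(a)>0$ and $\nu_t(a)\le(1-\varepsilon/2)\nu_{t-1}(a)$. The counts are integers not exceeding $|\mathcal P|$, so for a given $a$ this occurs on at most $1+\frac2\varepsilon\ln|\mathcal P|$ trials. By property 2 of Theorem 3.1,

$$T(\varepsilon)\le(k+1)\Big(1+\frac2\varepsilon\Big[d\ln\frac{3\mathrm es}d+m\ln(|W|+1)\Big]\Big). \tag{9}$$

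We now solve this recursion. Define

$$H:=\sup_{0<\varepsilon\le1/2}\varepsilon^2(T(\varepsilon)+1).$$

Then $\frac14\le H\le\frac{n+1}4$, so $H$ is finite. By (8) and $k+1\le s$, we have $|W|+1\le(4s^2H/\varepsilon^2)^2$. Substitute this in (9), add 1 and multiply by $\varepsilon^2$. Using $2\varepsilon\le1$, $\ 8\varepsilon\ln(1/\varepsilon)\le3$ and $\varepsilon^2(k+2)\le(k+1)m$, and taking the supremum over $\varepsilon$, we obtain

$$H\le(k+1)\Big[d\ln\frac{3\mathrm es}d+2m\ln(4s^2H)+4m\Big].$$

Let $B:=4m(k+1)$, and note that $B\le(m+k+1)^2\le s^2$. The inequality $\ln H\le\ln B-1+H/B$ yields

$$H\le\frac H2+(k+1)\Big[d\ln\frac{3\mathrm es}d+2m\ln(4\mathrm es^4)\Big].$$

Since $4\mathrm es^4\le(2s)^4$ and the number of mistakes is at most $T(\frac12)\le4H$, the bound (7) follows.

It remains to simplify (7). If $d\le2k+1$, then $m=d$ and both logarithms are $O(\log2k)$. If $d>2k+1$, then $s\le2d$ and $m\ln2s\le3k\ln4d\le3k\ln4k+3d$. In both cases we obtain (2). $\square$

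The algorithm $\mathcal A$ appears only in the analysis. Halving thus inherits the mistake bound of any deterministic algorithm for the class, up to a factor that depends on $k$ alone. Inserting Lemma 2.1, or the bound $d\le8kR_{\mathbf G}+2$ given by (1) with $b=R_{\mathbf G}$, answers the question of the introduction.

**Corollary 4.1.** *Whatever the number of vertices, the number of mistakes of a cut-size vote on a noise-free sequence is*

$$O\big(k^2\log(2k+R_{\mathbf G})\big),\qquad\text{and also}\qquad O\big((1+kR_{\mathbf G})\,k\log2k\big).$$

For the minimum-cut vote the factor $\log2k$ can be removed, because minimum cuts form a lattice [16]. We use the following form of a theorem of Linial and Saks [17]: every nonempty finite partial order has an element that belongs to a fraction between $\frac18$ and $\frac78$ of its order ideals.

**Theorem 4.2.** *Let $d=\mathrm{opt}(\mathcal K^{\le k})$. On a noise-free sequence the minimum-cut vote makes at most $(k+1)(3d+1)=O(k^2\log2D_{\mathbf G})$ mistakes.*

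*Proof.* Let $\mathcal F$ be the set of consistent labelings of least cut size on some trial. Since $\Phi(\mathbf u\vee\mathbf u')+\Phi(\mathbf u\wedge\mathbf u')\le\Phi(\mathbf u)+\Phi(\mathbf u')$, this set is closed under coordinatewise maximum and minimum. So is every subfamily obtained by fixing labels.

Consider such a family with at least two members. Discard the vertices on which all members agree, and identify vertices that always have equal labels. By Birkhoff's representation, the positive sets of the members are then the ideals of a nonempty partial order. So at some vertex each label is taken by at least $\frac18$ of the family.

Against any deterministic algorithm, nature can therefore force a mistake while keeping at least $\frac18$ of the family, and repeat this until one member remains. Hence $|\mathcal F|\le8^d$.

The least consistent cut size is nondecreasing and takes at most $k+1$ values. While it equals $j$, each mistake at least halves the number of consistent labelings of cut size $j$. So at most $3d+1$ mistakes are made at each value. The last expression in the theorem follows from Lemma 2.1. $\square$

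## 5 Discussion

We have shown that halving does not pay for the size of the graph. It does pay an extra factor in the cut size, as two families of simple graphs now show. Both use many vertices that are never presented and serve only to tilt the vote.

### 5.1 Halving against the perceptron

**Theorem 5.1.** *For every $k\ge120$ there is a simple graph with the following properties. Halving over $\mathcal K^k$ makes at least $\lfloor k/120\rfloor\lfloor\log_2(k/10)\rfloor-1$ mistakes on some noise-free sequence. The perceptron with $b=1/k$ makes at most 65 mistakes on every noise-free sequence.*

*Proof.* Let $L:=\lfloor k/120\rfloor$ and $h:=\lfloor\log_2(k/10)\rfloor$. Choose distinct integers $\lambda_0,\dots,\lambda_{L-1}$ in $[0.3k,\,k/3]$ with $3\lambda_a\equiv k+2\pmod4$, and put $\rho_a:=k+2-2\lambda_a$. Then $k/3<\rho_a\le0.4k+2$. All the numbers $\lambda_a$ and $\rho_a$ are congruent modulo 4, so any three of them, with repetition, sum to $k+2$ modulo 4.

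The *dandelion* graph has a head, which is a clique on $k+2$ vertices, and $L$ groups of outer vertices. Group $a$ consists of $h$ disjoint stars, with $1,2,\dots,2^{h-1}$ leaves, and $2^{ah}$ further vertices called seeds. Each outer vertex of group $a$ is joined to enough distinct head vertices to make its degree $\lambda_a$ if it lies in a star, and $\rho_a$ if it is a seed. Since $2^{h-1}\le k/20$, every outer vertex has at least $k/4$ neighbors in the head.

We first identify $\mathcal K^k$. Its members are constant on the head, since splitting the head cuts at least $k+1$ edges. Suppose the head is positive, and let $A$ be the set of negative vertices. The cut size is

$$\sum_{p\in A}\deg p-2|E(A)|,$$

where the set $E(A)$ of edges inside $A$ is a forest. If $|A|\le2$ this is at most $0.8k+4<k$. If $|A|\ge4$ it is at least $4(0.3k-2)>k$. If $|A|=3$, reduction modulo 4 shows that cut size $k$ requires $|E(A)|=1$. Then $A$ contains the center and a leaf of a star in some group $a$. Its third vertex must have degree $\rho_a$, so it is a seed of group $a$. Conversely, every such triple has cut size $k$.

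Each of these labelings thus has exactly one negative center. The center with $2^g$ leaves in group $a$ is negative in $2^{ah+g}$ of them, so these counts run through $1,2,4,\dots,2^{Lh-1}$.

Nature presents a head vertex, and then all centers but the last in decreasing order of count, all with label $+1$. One labeling in $\mathcal K^k$ survives, so the sequence is noise-free. At the center with count $2^i$, halving sees $2^i$ votes for $-1$ and $2^i-1$ votes for $+1$. It therefore errs at least $Lh-1$ times.

Finally we bound the resistance diameter. Within the head, all effective resistances equal $2/(k+2)$. Fix a head vertex $o$. From an outer vertex $p$, split a unit flow evenly over its edges to the head, and continue with the average of the least-energy flows to $o$ within the head. By convexity the energy is at most $4/k+2/k$. So $r_{\mathbf G}(p,o)\le6/k$ and $R_{\mathbf G}\le12/k$. With $b=1/k$, the bound (1) is at most $5k\cdot13/k=65$. $\square$

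By Theorems 4.1 and 5.1, the largest ratio, over all graphs, between the mistake bound of halving over $\mathcal K^k$ and $\mathrm{opt}(\mathcal K^k)$ is $\Theta(k\log k)$.

### 5.2 Dependence on the diameter

**Theorem 5.2.** *Let $k\ge3$ and $D\ge4$ be integers, and let $L:=\lfloor(k-1)/2\rfloor$. There is a simple graph of diameter at most $D$ and a sequence consistent with a labeling of cut size $k$, on which halving over $\mathcal K^k$, halving over $\mathcal K^{\le k}$ and the minimum-cut vote each make at least $L(L+1)\lfloor\log_3(D-1)\rfloor$ mistakes.*

*Proof.* Let $h:=\lfloor\log_3(D-1)\rfloor$. The *accordion* graph has hubs $q_0,\dots,q_L$. For $1\le a\le L$, fold $a$ consists of $2a$ internally disjoint paths of length $3^h$ from $q_{a-1}$ to $q_a$, and a single further edge joins $q_0$ to $q_a$. Call this graph the frame. The accordion is the frame together with $F$ leaves attached to $q_0$. Every vertex is within distance $(3^h+1)/2$ of $q_0$, so the diameter is at most $D$.

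Nature presents $(q_0,+1)$ and $(q_L,-1)$, and then plays stages $a=1,\dots,L$. In stage $a$ it presents some interior vertices of fold $a$, followed by $q_a$ if $a<L$. All of these receive the label $+1$.

Consider a consistent labeling of the frame during stage $a$. Let $a'\ge a$ be the largest index for which $q_{a'-1}$ is positive. The labeling cuts every path of fold $a'$, and it cuts the edges from $q_0$ to $q_{a'},\dots,q_L$. Its cut size is therefore at least $2a'+(L-a'+1)=L+a'+1$. It follows that the least consistent cut size is $L+a+1$. The minimizers correspond to the choices of one edge on each path of fold $a$, beyond the last vertex of that path known to be positive.

Suppose a path has $3^g$ such candidate edges, with $g\ge1$. Nature presents the vertex that follows the first $2\cdot3^{g-1}$ of them. Two thirds of the minimizers label it $-1$, so the minimum-cut vote errs, and $3^{g-1}$ candidates remain. This gives $h$ mistakes per path, and $h\sum_a2a=hL(L+1)$ in total. At the end, a frame labeling of cut size $2L+1\le k$ is consistent. Making one leaf negative if necessary extends it to a member of $\mathcal K^k$.

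A consistent frame labeling of cut size $j\le k$ has $\binom F{k-j}$ extensions in $\mathcal K^k$ and $\sum_{i\le k-j}\binom Fi$ extensions in $\mathcal K^{\le k}$. Both numbers grow like $F^{k-j}$, while the frame and the sequence do not depend on $F$. For large $F$, the minimizers therefore share equally more than $\frac34$ of the votes on each trial counted above. The wrong label then receives more than $\frac34\cdot\frac23=\frac12$ of the votes, so both halving algorithms err too. $\square$

Together with Corollary 4.1, this shows that for $D\ge k\ge4$ the worst case of either halving algorithm over graphs of diameter at most $D$ is $\Theta(k^2\log D)$. The same holds for the resistance diameter. By Theorem 4.2, the worst case of the minimum-cut vote over graphs of diameter at most $D$ is $\Theta(k^2\log D)$ for all $k\ge3$ and $D\ge4$.

When $D=4$, the bound (1) with $b=1$ is at most $20k+5$, while all three votes make $\Omega(k^2)$ mistakes. In particular, the largest ratio between the mistake bound of the minimum-cut vote and $\mathrm{opt}(\mathcal K^{\le k})$ is $\Theta(k)$.

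### 5.3 Limitations

The perceptron keeps two further advantages. First, its bound holds for real edge weights, whereas halving has no bound in terms of weighted cut size and resistance diameter. Indeed, giving every edge of the dandelion the weight $1/k$ makes the cut size 1 and the resistance diameter at most 12, and halving still makes $\Omega(k\log k)$ mistakes.

Second, the perceptron tolerates label noise. The usual way to make halving do so is to multiply the weight of each wrong voter by some $\beta\in(0,1)$ [18], and this brings back the dependence on $n$. Take a star with $k=1$, and present its center with label $+1$ until the labelings with a negative center have total weight below 1. Repeating one leaf with label $-1$ then causes at least $\log_{1/\beta}\frac{n-2}2$ mistakes.

Two gaps remain, each at most a factor of order $\log k$. For constant $D\ge4$, we have only placed the worst case of halving between $k^2$ and $k^2\log k$. For halving over $\mathcal K^{\le k}$, as opposed to $\mathcal K^k$, we have only placed the largest ratio to the optimum between $k$ and $k\log k$.
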